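# Optimal Error Bounds for Partially Observable Mean Field Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field $Q$-learning summarizes a large population by its mean action, which an agent with a limited view cannot observe. The existing guarantee for this situation bounds the distance to the Nash $Q$-value by a quantity that does not vanish as more agents are observed. We determine the best possible distance when an agent sees $k$ randomly chosen agents per step and does not control the population. With $L$ actions, Lipschitz constant $M$, discount $\gamma$ and exploration level $\kappa$, a new update has limiting error at most

$$\frac{3M}{1-\gamma}\cdot\frac{L\log(6k/L)+\log(1/\kappa)}{k}$$

with probability one. After $t$ visits to each state-action pair, past a burn-in, the same bound holds up to a constant with denominator $\min\{k,\sqrt{k\log t}\}$. For large populations, we prove that both rates are optimal up to absolute constants. The update uses signed weights, and we show that conventional updates cannot beat $k^{-1/2}$.

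## 1 Introduction

The joint action space of a multi-agent system grows exponentially with the number of agents. Mean field $Q$-learning [2] avoids this growth by letting each agent respond to the average action of the others. In a large environment, an agent sees only a few of the actions that make up this average.

Ganapathi Subramanian, Taylor, Crowley and Poupart [1] introduced partially observable mean field $Q$-learning (POMFQ), which substitutes a sampled estimate $\tilde a_t$ for the mean action. Their main result, Theorem 4 of [1], concerns games whose stage equilibria are global optima or saddle points. It states that, in the limit and with probability at least $\delta^{L-1}$,

$$|Q^*(s_t,\boldsymbol a_t)-Q^{POMF}(s_t,a_t,\tilde a_t)|\le 2\sqrt2\,K+\frac{ML\log(2/\delta)}{k}. \tag{1}$$

Here $k$ counts the samples, while $K$ and $M$ are Lipschitz constants in the agent's own action and in the mean action. Yang, Liu and Zhou [3] state the same bound for an attention-based variant.

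This bound has three limitations. Its first term does not decrease with $k$ and exceeds every gap between two actions, so it cannot certify a ranking of actions. Its proof assumes that all agents are visible. Finally, its second term comes from inserting the square of a Hoeffding radius into a Lipschitz inequality. That inequality supports only the radius itself, which has order $k^{-1/2}$.

We show that a rate of $1/k$, up to a logarithm, is nevertheless attainable, with no constant term and only $k$ visible agents. The mean action cannot be estimated this accurately from $k$ samples. However, every polynomial of degree $k$ in the mean action has an unbiased estimator, and such a polynomial can concentrate on a region of width about $1/k$. We use these estimators to weight past experience.

Our contributions are (1) an update for both observation settings of [1], (2) almost sure and finite-time bounds on its distance to the Nash $Q$-value, (3) a version that needs no assumption on the stage games, (4) matching lower bounds for all algorithms, and (5) a lower bound of order $k^{-1/2}$ for updates of the POMFQ type. As in the theorem of [1], the state is observed. Our proofs do not use (1).

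## 2 Background Concepts

**Stochastic games.** There are $n+1$ homogeneous agents, a finite state space $S$, and $L\ge2$ actions. Rewards lie in $[0,1]$, the discount is $\gamma\in[0,1)$, and $V=1/(1-\gamma)$. Let $\Delta_j$ be the set of empirical distributions of $j$ actions, and let $U_j$ be the uniform law on $\Delta_j$. We use the distances

$$d(x,y)=\tfrac12\|x-y\|_1,\qquad h(x,y)=\|\sqrt x-\sqrt y\|_2 .$$

They satisfy $h^2/2\le d\le h$. Write $B(x,u)=\{y\in\Delta_n:h(x,y)\le u\}$.

**Mean field reinforcement learning.** Fix a central agent, and let $\bar a_t\in\Delta_n$ be the mean action of the others. Its expected reward $r(s,a,x)$ and the transition law $p(\cdot\mid s,a,x)$ depend on the others only through their mean action $x$. For $v\in[0,V]^S$, put

$$Q_v(s,a,x)=r(s,a,x)+\gamma\sum_{s'}p(s'\mid s,a,x)v(s')\in[0,V].$$

**Nash Q-learning.** Let $\boldsymbol\pi^*$ be a stationary Nash equilibrium in which the central agent has policy $\pi^*$ and value $v^*$. The Nash $Q$-function [4] is $Q^*=Q_{v^*}$, so $Q^*(s_t,\boldsymbol a_t)=Q^*(s_t,a_t,\bar a_t)$. If $\sigma_s$ is the law of the mean action at $s$ under $\boldsymbol\pi^*$, then

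$$v^*(s)=\max_a\mathbb E_{x\sim\sigma_s}Q^*(s,a,x). \tag{2}$$

## 3 Debiased Mean Field Q-Learning: FOR

In the Fixed Observation Radius (FOR) setting, the agent sees only the agents near it. We model a well-mixed population. Let $\mathcal G_t$ be the full history up to and including the joint action at step $t$. Given $\mathcal G_t$, the visible agents form a uniformly random $k$-subset of the others, independent of $(r_t,s_{t+1})$. Their empirical action distribution is $o_t\in\Delta_k$. The agent records $(s_t,a_t,o_t,r_t,s_{t+1})$.

Choose a degree $1\le m\le k$ and a width $\epsilon\in(0,1/2]$. With $T_m$ the Chebyshev polynomial, define

$$\Phi_x(y)=2^{-L}\sum_{\varsigma\in\{\pm1\}^L}T_m\!\left(\frac{\sum_i\varsigma_i\sqrt{x_iy_i}}{1-2\epsilon^2}\right)^{2}.$$

Averaging over signs removes all odd powers of each $\sqrt{y_i}$. Hence $\Phi_x$ is a polynomial in $y$ of degree at most $m$, and it is nonnegative on the simplex.

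Any polynomial $f$ of degree at most $k$ can be expanded in falling factorials. The expansion defines a function $\hat f$ on $\Delta_k$:

$$f(y)=\sum_{|\alpha|\le k}b_\alpha\frac{\prod_i(ny_i)^{\underline{\alpha_i}}}{n^{\underline{|\alpha|}}},\qquad \hat f(o)=\sum_{|\alpha|\le k}b_\alpha\frac{\prod_i(ko_i)^{\underline{\alpha_i}}}{k^{\underline{|\alpha|}}}.$$

Each fraction is the probability that $|\alpha|$ draws without replacement show a prescribed sequence of actions. Therefore $\mathbb E[\hat f(o_t)\mid\mathcal G_t]=f(\bar a_t)$. The weights $\hat\Phi_x(o_t)$ can be negative.

For $z=(s,a)$, let $\langle\cdot\rangle_z$ denote the average over stored steps $\tau$ with $(s_\tau,a_\tau)=z$. Call an entry $(z,x)$ *trusted* if $z$ has been visited and $W(z,x):=\langle\hat\Phi_x(o_\tau)\rangle_z\ge2/\epsilon$. On trusted entries, the backup after $t$ steps is

$$(\mathcal R_tv)(z,x)=\operatorname{clip}_{[0,V]}\frac{\big\langle\hat\Phi_x(o_\tau)\,(r_\tau+\gamma v(s_{\tau+1}))\big\rangle_z}{W(z,x)}. \tag{3}$$

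As in friend-or-foe $Q$-learning [5], each state is labelled an *optimum state* or a *saddle state*, and

$$\operatorname{val}Q(s)=\begin{cases}\max_{a,x}Q(s,a,x)&\text{at optimum states},\\ \max_\pi\min_x\sum_a\pi(a)Q(s,a,x)&\text{at saddle states}.\end{cases}$$

Untrusted entries of $\mathcal R_tv$ are set to $0$ at optimum states and to $V$ at saddle states. Theorem 4 dispenses with the labels.

## 4 Debiased Mean Field Q-Learning: PDO

In the Probabilistic Distance-based Observability (PDO) setting, visibility is random and decays with distance. We take the distances to be i.i.d. across agents and steps, and independent of the game. Each agent is then visible independently with some probability $q>0$.

The central agent fixes $k\le n$ and discards steps with fewer than $k$ visible agents. On the other steps it keeps a random $k$-subset of those visible. The retained steps follow the model of Section 3. Hence all upper bounds below hold for PDO, with visits counted over retained steps. No guarantee for PDO is given in [1].

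## 5 Algorithm Implementation

**Algorithm 1** (output after $t$ steps).

1. For each $(s,a,o)$, store the total reward and the number of transitions to each next state.
2. Form $\mathcal R_t$ from these totals.
3. Set $v_0=0$ and $v_{i+1}=\operatorname{val}(\mathcal R_tv_i)$ for $i<t$.
4. Return $Q_t=\mathcal R_tv_t$.

The algorithm is off-policy. It stores $O(|S|^2L|\Delta_k|)$ totals, regardless of $n$ and $t$. For fixed $L$, its running time is polynomial in $|S|$, $n$ and $t$.

## 6 Theoretical Results

We begin with a technical result on sampling, then bound the error of Algorithm 1, and end with the lower bounds. This section gives sketches, and Appendix A gives complete proofs.

**Theorem 1.** *Let $1\le m\le k\le n$. Let $Y\sim U_n$, and let $O$ be the empirical distribution of $k$ draws from $Y$ without replacement.*

*(a) Every polynomial $f$ of degree at most $m$ satisfies*
$$\sum_{o\in\Delta_k}|\hat f(o)|\le|\Delta_k|\,e^{L/2+m^2/k}\max_{\Delta_n}|f|.$$

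*(b) Suppose $L\le k\le n/2$ and $g$ is orthogonal in $L^2(U_n)$ to all polynomials of degree at most $m$. Then*
$$\mathbb E\big|\mathbb E[g(Y)\mid O]\big|\le e^{-m^2/(12k)}\max|g|.$$
*The left side is zero if $m=k$.*

*Proof (Sketch).* Sampling preserves polynomial degree, so its singular values can be computed exactly. ∎

The first three assumptions correspond to those of [1].

**Assumption 1.** Each pair $(s,a)$ is visited infinitely often.

**Assumption 2.** For some $M>0$, $|Q^*(s,a,x)-Q^*(s,a,y)|\le M\,d(x,y)$ for all $s,a,x,y$.

**Assumption 3.** At optimum states, $Q^*(s,a,x)\le v^*(s)$ for all $a,x$. At saddle states, $\sum_a\pi^*(a\mid s)Q^*(s,a,x)\ge v^*(s)$ for all $x$.

A Euclidean Lipschitz constant $M'$ gives $M=\sqrt2M'$. Assumption 3 is the global optimum or saddle point condition. We impose it only at $Q^*$, whereas [2, 4] impose it on every stage game met during learning. The agent does need to know the labels.

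Let $\rho_t(\cdot\mid z)$ be the empirical law of the unobserved mean action over the visits to $z$. Call $(z,x)$ *covered* if

$$\rho_t(B(x,\epsilon)\mid z)\ge\eta:=2^{L+3}e^{-2m\epsilon}/\epsilon.$$

Let $\omega_t=\max_{s,a}\sigma_s\{x:(s,a,x)\text{ is not covered}\}$. For $\delta\in(0,1)$, put

$$\xi_\nu=\sqrt{\frac{\log(8L|S|^2|\Delta_k|\nu^2/\delta)}{2\nu}},\qquad \zeta_\nu=2|S||\Delta_k|\,e^{L/2+m^2/k+6m\epsilon}\,\xi_\nu .$$

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let the agents behave arbitrarily. With probability at least $1-\delta$, the following holds for all $t$ and $\nu$. If every $(s,a)$ has at least $\nu$ visits and $\zeta_\nu\le1$, then every covered entry satisfies*
$$|Q_t(z,x)-Q^*(z,x)|\le V\big(3M\epsilon+V\zeta_\nu\epsilon+V\omega_t+\gamma^t\big).$$

*Proof (Sketch).* The signed average (3) is close to a nonnegative average over mean actions whose expected distance from $x$ is at most $3\epsilon$. The default values ensure that only coverage near the equilibrium affects $\operatorname{val}$. ∎

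To learn the whole table, the population must explore. Let $\mathcal F_t$ consist of the history before step $t$ together with $(s_t,a_t)$.

**Assumption 4.** For some $\kappa\in(0,1]$ and all $t$, $x\in\Delta_n$ and $u\in[1/k,1]$,
$$\Pr(\bar a_t\in B(x,u)\mid\mathcal F_t)\ge\kappa\,(u/2)^{2L-2}.$$

By Lemma 3, this holds whenever the conditional law of $\bar a_t$ is at least $\kappa U_n$. For example, with probability $\kappa$ the others may sample from a common mixed action drawn from the flat Dirichlet law, and otherwise act arbitrarily. Stationarity is not required.

Theorems 3–5 and Corollary 1(a) use

$$H=L\log(6k/L)+\log(1/\kappa)$$

and assume $k\ge\max\{L,2H\}$. The next theorem is our main result.

**Theorem 3.** *Let Assumptions 1–4 hold, and run Algorithm 1 with $\epsilon=H/m$.*

*(a) If $m=k$, then with probability one*
$$\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le\frac{3MH}{(1-\gamma)k}.$$

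*(b) There is an absolute constant $C$ with the following property. Suppose*
$$\log\nu\ge C\big(H+\log(|S|V(1+1/M))\big),\qquad m=\Big\lfloor\min\big\{k,\sqrt{k\log(\nu)/8}\big\}\Big\rfloor.$$
*With probability at least $1-2/\nu$, at all times when every $(s,a)$ has at least $\nu$ visits,*
$$\|Q_t-Q^*\|_\infty\le\frac{5MH}{(1-\gamma)m}.$$

*Proof (Sketch).* This width puts $\eta$ below the frequency guaranteed by Assumption 4, so every entry becomes covered. ∎

Neither bound depends on the population size. The following corollary treats two situations without Assumption 4: play that settles at the equilibrium, and the fully visible case analysed in [1].

**Corollary 1.** *(a) Let Assumptions 1–3 hold, and suppose $\rho_t(\cdot\mid s,a)\to\sigma_s$ almost surely for all $s,a$. Choose a parameter $0<\kappa\le\min\{1,\sqrt{M/V}\}$, and set $m=k$ and $\epsilon=H/k$. There are sets $X_s$ with $\sigma_s(X_s)\ge1-\kappa^2$ such that, almost surely,*
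$$\limsup_t|Q_t(s,a,x)-Q^*(s,a,x)|\le 4MVH/k\qquad(x\in X_s).$$

*(b) Let $k=n$, use the weights $\mathbf 1[o=x]$, and trust every visited entry. If Assumption 3 holds and every $(s,a,x)$ is visited infinitely often, then $Q_t\to Q^*$ almost surely. This also holds under PDO.*

Part (b) is essentially a replay version of Littman's result [5]. We include it to show that the right side of (1) can be replaced by zero under full visibility.

Theorem 3 bounds the learned table, whereas (1) also includes the error of guessing the current mean action. For a direct comparison, let $\tilde a_t$ be a point of $\Delta_n$ nearest to $o_t$ in $d$, so that $d(\tilde a_t,\bar a_t)\le2d(o_t,\bar a_t)$. Hoeffding's inequality for sampling without replacement, with a union bound over subsets of actions, gives

$$|Q^*(s_t,\boldsymbol a_t)-Q_t(s_t,a_t,\tilde a_t)|\le\|Q_t-Q^*\|_\infty+M\sqrt{2(L+\log(1/\delta))/k}$$

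with probability at least $1-\delta$. We do not reduce this last term. It is paid only at look-up and carries no factor $1/(1-\gamma)$.

We next remove Assumption 3. Set untrusted entries to zero, and let $\sigma_s^\pi$ be the law of the mean of $n$ independent draws from $\pi(\cdot\mid s)$. In place of step 3, choose $(v,\pi_t)$ such that

$$v(s)=\max_a\mathbb E_{x\sim\sigma_s^{\pi_t}}(\mathcal R_tv)(s,a,x)\quad\text{for all }s, \tag{4}$$

with $\pi_t(\cdot\mid s)$ supported on maximizers. Return $Q_t=\mathcal R_tv$. We make no efficiency claim for this step.

**Theorem 4.** *A solution of (4) exists. Let Assumptions 1 and 4 hold, and let $Q_v$ be $M$-Lipschitz in the mean action for every $v\in[0,V]^S$. Then there are numbers $E_t$, obeying the bounds of Theorem 3(a) and (b) under the same parameter choices, such that everyone playing $\pi_t$ is a $2E_t$-Nash equilibrium and $Q_t$ is within $E_t$ of its $Q$-function.*

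*Proof (Sketch).* The vector $v$ is an approximate fixed point of both the evaluation operator and the best-response operator. ∎

The following lower bound matches Theorem 3 in $k$, $L$, $\kappa$, $M$, $\gamma$ and time.

**Theorem 5.** *Let $M\le1$, $\kappa\le1/2$ and $n\ge60k^2$, and consider any algorithm in the FOR setting. Each statement below holds for some one-state game and population behaviour satisfying Assumptions 2–4, with $Q^*$ the $Q$-function of a global optimum.*

*(a) With probability at least $1/2$,*
$$\limsup_t\|Q_t-Q^*\|_\infty\ge\frac{MH}{2880(1-\gamma)k}.$$

*(b) For a given $t\ge e^H$, with probability at least $1/3$,*
$$\|Q_t-Q^*\|_\infty\ge\frac{MH}{20160(1-\gamma)\min\{k,\sqrt{k\log t}\}}.$$

*Proof (Sketch).* We add a bump to the reward in a rarely visited region. Smaller changes in frequently visited regions cancel its low-order moments. By Theorem 1(b), the agent cannot detect the change. ∎

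In particular, the dependence on $\kappa$ is unavoidable: for $k$ much smaller than $n$, infinitely many visits alone do not give a vanishing error. Our last theorem shows that the update rule had to change.

**Theorem 6.** *Consider one state, $L=2$, $\gamma=0$, an even $n\ge2k$, and reward $M|\bar a_{t,1}-1/2|$ with $M\le1$. Let the $\bar a_t$ be i.i.d. with law $U_n$. Suppose a table entry is updated by $Q\leftarrow(1-\alpha_t)Q+\alpha_tr_t$, where $\alpha_t\in[0,1]$ depends on the past, on $a_t$ and $o_t$, and on independent randomness. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2$ is bounded by a constant, then almost surely*
$$\liminf_tQ_t\ge\frac{M}{16\sqrt k},\qquad\text{although }Q^*\big(a,(\tfrac12,\tfrac12)\big)=0.$$

*Proof (Sketch).* Whatever sample is seen, the conditional mean of the reward is at least $M/(16\sqrt k)$. ∎

This covers tabular POMFQ with such learning rates and any estimate $\tilde a_t$ built from the visible actions. Take $\alpha_t=0$ when $\tilde a_t$ selects another entry.

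## 7 Related Work

Nash $Q$-learning is due to Hu and Wellman [4], and Yang et al. [2] developed its mean field version. The results closest to ours are [1, 3]. Decentralized mean field games [6] assume that each agent's estimate of the mean field eventually becomes exact. Banerjee and K. C. [7] use broadcast moments of the population's rewards, which our agent does not receive. Anand, Karmarkar and Qu [8] prove an optimality gap of $\tilde O(k^{-1/2})$ for cooperative policies that subsample $k$ agents, and [9] studies approximate Nash equilibria under subsampling. Those results concern acting on sampled states, so they bound a different quantity from ours.

The statistical precedent is the estimation of a distribution of coin biases from $k$ tosses per coin. Tian, Kong and Valiant [10] obtained the Wasserstein rate $1/k$ through unbiased moment estimates. Vinayak et al. [11] identified the rate $1/\sqrt{k\log t}$ for $t$ coins. We borrow their use of polynomial estimators and moment matching, and Theorem 1(a) is a multivariate, finite-population analogue of a coefficient bound in [11]. Our problem requires a pointwise bound on a value function, under adaptive sampling with only a lower bound on exploration. The factor $H$ arises there, and we prove it necessary.

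Debiased kernels in regression go back to Fan and Truong [12], and kernel backups to Ormoneit and Sen [13]. Our kernel combines Chebyshev needle polynomials, due to Kroó and Swetits (see [14]), with the square-root geometry used for kernels on the simplex [15]. The eigenvalue computation follows a standard method for urn chains [16]. The default values follow the pessimism principle of offline reinforcement learning [17].

## 8 Conclusion

We determined, up to absolute constants, how accurately the Nash $Q$-value of a large, uncontrolled population can be learned from $k$ visible agents per step. For fixed problem parameters, the limiting error has order $(\log k)/k$. Reaching it takes exponentially many steps in $k$ for any algorithm.

The lower bound requires $n\ge60k^2$, and it does not apply to agents that follow a known common schedule. Smaller populations, visibility correlated with actions, and partially observed states remain open.

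## Appendix A. Proofs of the Theorems

### A.1 Proof of Theorem 1

Identify $\Delta_j$ with count vectors summing to $j$. Draw one uniformly and remove a random agent. The probability that the result is $c$ and the removed action is $i$ equals $(c_i+1)/(j|\Delta_j|)$. Its sum over $i$ does not depend on $c$, so the result is uniform. The two conditional expectations

$$(\Gamma_jf)(c)=\sum_i\frac{c_i}{j}f(c-e_i),\qquad(\Gamma_j^*f)(c)=\sum_i\frac{c_i+1}{j+L-1}f(c+e_i)$$

are adjoint with respect to $U_{j-1}$ and $U_j$. Put $\Gamma=\Gamma_n\cdots\Gamma_{k+1}$. Then $O\sim U_k$, $\Gamma f(Y)=\mathbb E[f(O)\mid Y]$, and $\Gamma^*g(O)=\mathbb E[g(Y)\mid O]$.

Let $\mathcal P_\ell$ be the restrictions of polynomials of degree at most $\ell$. Every function on $\Delta_j$ lies in $\mathcal P_j$, since the indicator of $c^0$ is $\prod_i\binom{c_i}{c_i^0}$. For homogeneous $f$ of degree $\ell$, Taylor expansion and Euler's identity give, modulo lower degrees,

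$$\Gamma_jf=\Big(1-\frac\ell j\Big)f,\qquad\Gamma_j^*f=\Big(1+\frac{\ell}{j+L-1}\Big)f.$$

Multiplying over $j$, both $\Gamma\Gamma^*$ and $\Gamma^*\Gamma$ act on $\mathcal P_\ell/\mathcal P_{\ell-1}$ as the scalar

$$\lambda_\ell=\prod_{i<\ell}\frac{(k-i)(n+L+i)}{(k+L+i)(n-i)}=\prod_{i<\ell}\left(1-\frac{(n-k)(L+2i)}{(k+L+i)(n-i)}\right).$$

Here $1=\lambda_0\ge\dots\ge\lambda_k>0$, and $\lambda_\ell=0$ for $k<\ell\le n$. In particular, $\Gamma$ is injective. Since $\Gamma\Gamma^*$ is self-adjoint, it equals $\lambda_\ell$ on the orthogonal complement of $\mathcal P_{\ell-1}$ in $\mathcal P_\ell$.

(a) Decompose $f=\sum_{\ell\le m}f_\ell$ along these complements. Since $\Gamma\hat f=f$, injectivity gives $\hat f=\Gamma^*\sum_\ell f_\ell/\lambda_\ell$. Hence $\|\hat f\|_2^2\le\|f\|_2^2/\lambda_m$.

For $u\in[0,1]$, we have $\int_0^u-\log(1-w)\,dw=u+(1-u)\log(1-u)\le u^2$. Therefore

$$\lambda_m^{-1}\le\prod_{i<m}\frac{1+(L+i)/k}{1-i/k}\le\exp\Big(\frac{mL}k+\frac{m^2}{2k}+\frac{m^2}k\Big)\le e^{L+2m^2/k}.$$

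The claim follows from $\sum_o|\hat f(o)|\le|\Delta_k|\,\|\hat f\|_2$.

(b) We have $\|\Gamma^*g\|_1^2\le\|\Gamma^*g\|_2^2\le\lambda_{m+1}\|g\|_2^2$. For $i\le k$, the fraction subtracted in the second formula for $\lambda_\ell$ is at least $(2i+1)/(6k)$. Thus $\lambda_{m+1}\le e^{-(m+1)^2/(6k)}$. Also $\lambda_{k+1}=0$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *On the simplex, $0\le\Phi_x\le e^{6m\epsilon}$. If $h(x,y)\ge2\epsilon$, then $\Phi_x(y)\le1$. If $h(x,y)\le\epsilon$, then $\Phi_x(y)\ge2^{-L-1}e^{2m\epsilon}$.*

*Proof.* We use $|T_m|\le1$ on $[-1,1]$ and $|T_m(\pm\cosh u)|=\cosh mu$. Note that $|\sum_i\varsigma_i\sqrt{x_iy_i}|\le1-h(x,y)^2/2$, with equality for the two constant sign vectors.

The argument of $T_m$ therefore always has modulus at most $(1-2\epsilon^2)^{-1}\le1+4\epsilon^2\le\cosh3\epsilon$. If $h\ge2\epsilon$, its modulus is at most $1$. If $h\le\epsilon$, the two constant sign vectors give modulus at least $1+\frac32\epsilon^2\ge\cosh\epsilon$. Each of them contributes at least $2^{-L}e^{2m\epsilon}/4$. ∎

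**Lemma 2.** *With probability at least $1-\delta$, the following holds whenever $z$ has at least $\nu$ visits and $\zeta_\nu\le1$. Every covered entry $(z,x)$ is trusted. For every trusted entry there is a probability measure $\mu$ on $\Delta_n$ such that*
$$\mathbb E_{y\sim\mu}d(x,y)\le3\epsilon,\qquad\big|(\mathcal R_tv)(z,x)-\mathbb E_{y\sim\mu}Q_v(z,y)\big|\le V\zeta_\nu\epsilon\quad\text{for all }v\in[0,V]^S.$$

*Proof.* Fix $z$ and $o$. Let $g_\tau$ be either $r_\tau$ or one of the indicators $\mathbf 1[s_{\tau+1}=s']$, and put $X_\tau=\mathbf 1[o_\tau=o]g_\tau\in[0,1]$.

Apply the Azuma–Hoeffding inequality along the visits to $z$, padding with zeros if they stop. The average of $X_\tau-\mathbb E[X_\tau\mid\mathcal G_\tau]$ over the first $j$ visits exceeds $\xi_j$ in modulus with probability at most $2e^{-2j\xi_j^2}$. There are at most $2L|S|^2|\Delta_k|$ choices of $(z,o,g)$. The total failure probability over these and all $j$ is at most $\frac\delta2\sum_jj^{-2}\le\delta$. We work on the complementary event, noting that $\xi_j$ decreases in $j$.

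Take linear combinations of these inequalities with coefficients $\hat\Phi_x(o)$, whose absolute sum is bounded by Theorem 1(a) and Lemma 1. Put $\overline W=\langle\Phi_x(\bar a_\tau)\rangle_z$. Unbiasedness and conditional independence give $|W-\overline W|\le\zeta_\nu$. They also give, simultaneously for all $v$ and all $c\in[0,V]$,

$$\Big|\big\langle\hat\Phi_x(o_\tau)(r_\tau+\gamma v(s_{\tau+1})-c)\big\rangle_z-\big\langle\Phi_x(\bar a_\tau)(Q_v(z,\bar a_\tau)-c)\big\rangle_z\Big|\le V\zeta_\nu. \tag{5}$$

Here we used that $r_\tau+\gamma v(s_{\tau+1})-c$ is a combination of the $g_\tau$ with absolute coefficient sum at most $2|S|V$.

If the entry is covered, Lemma 1 gives $\overline W\ge4/\epsilon$, so $W\ge2/\epsilon$ and the entry is trusted.

If it is trusted, then $\overline W\ge1/\epsilon$. Define $\mu(y)=\Phi_x(y)\rho_t(y\mid z)/\overline W$. Splitting at $h=2\epsilon$ and using Lemma 1 gives

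$$\mathbb E_\mu d(x,y)\le2\epsilon+1/\overline W\le3\epsilon.$$

Take $c=\mathbb E_\mu Q_v(z,y)$ in (5), so that the second average vanishes, and divide by $W$. Clipping cannot increase the distance to $c$. ∎

Now put $\beta=3M\epsilon+V\zeta_\nu\epsilon$. Fix $v$, and write $Q=\mathcal R_tv$ and $E=\beta+\gamma\|v-v^*\|_\infty$. Since $\|Q_v-Q^*\|_\infty\le\gamma\|v-v^*\|_\infty$, Lemma 2 and Assumption 2 give $|Q-Q^*|\le E$ on trusted entries.

At an optimum state, the default value $0$ ensures $Q\le Q^*+E$ on all entries. Assumption 3 and (2) then give

$$v^*(s)-E-V\omega_t\le\max_a\mathbb E_{\sigma_s}Q(s,a,\cdot)\le\operatorname{val}Q(s)\le v^*(s)+E.$$

At a saddle state, the default value $V$ ensures $Q\ge Q^*-E$ on all entries. Using $\pi^*$ in the outer maximum gives

$$v^*(s)-E\le\operatorname{val}Q(s)\le\max_a\mathbb E_{\sigma_s}Q(s,a,\cdot)\le v^*(s)+E+V\omega_t.$$

Hence $\|v_{i+1}-v^*\|_\infty\le\gamma\|v_i-v^*\|_\infty+\beta+V\omega_t$, and so $\|v_t-v^*\|_\infty\le V(\beta+V\omega_t+\gamma^t)$. One more backup and the identity $1+\gamma V=V$ prove the theorem. ∎

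### A.3 Proof of Theorem 3

**Lemma 3.** *For $x\in\Delta_n$ and $0<u\le1$, $U_n(B(x,u))\ge(u/2)^{2L-2}$.*

*Proof.* Let $j=\lfloor nu^2/2\rfloor$. Fix $j$ agents in a population with distribution $x$, and reassign their actions arbitrarily. This gives $|\Delta_j|$ distinct points, each with $h^2\le2d\le u^2$. Finally,
$$\frac{|\Delta_j|}{|\Delta_n|}=\prod_{i=1}^{L-1}\frac{j+i}{n+i}\ge\Big(\frac{j+1}{n+1}\Big)^{L-1}\ge(u^2/4)^{L-1}.\qquad∎$$

In both parts of the theorem, $2H\le m\le k$, provided $C\ge64$. Since $H\ge L$, we have $L/k\le\epsilon\le1/2$. Consequently

$$(6/\epsilon)^L\le\kappa e^H,\qquad\eta=2^{L+3}e^{-2H}/\epsilon\le8\kappa^2\epsilon^{2L-1}18^{-L}. \tag{6}$$

Choose a maximal subset of $\Delta_n$ whose pairwise $h$-distances exceed $\epsilon/2$. Comparing volumes in $\mathbb R^L$, it has at most $(1+4/\epsilon)^L\le(6/\epsilon)^L$ points. Call the balls of radius $\epsilon/2$ around them *net balls*. Every $x$ lies in a net ball contained in $B(x,\epsilon)$.

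Since $\epsilon/2\ge1/k$, Assumption 4 gives each net ball conditional probability at least $q_0=\kappa(\epsilon/4)^{2L-2}$. By (6), $q_0\ge2\eta\ge e^{-2H}$. By Azuma–Hoeffding, its frequency over the first $j$ visits to $z$ is below $\eta$ with probability at most $e^{-jq_0^2/2}$.

Sum over net balls, over $z$, and over $j\ge\nu$. Except with probability

$$4|S|L\,e^{5H}\exp(-\nu e^{-4H}/2), \tag{7}$$

all entries are covered, and so $\omega_t=0$, whenever every $z$ has at least $\nu$ visits.

(a) Both (7) and $\zeta_\nu$ tend to zero as $\nu\to\infty$. By Assumption 1 and Theorem 2, the limit superior of the error is at most $3MV\epsilon$ with probability at least $1-\delta$. This holds for every $\delta>0$.

(b) Take $\delta=1/\nu$. We have $|\Delta_k|\le(2ek/L)^L\le e^H$ and $e^{m^2/k}\le\nu^{1/8}$. Hence $\zeta_\nu\le2|S|e^{8H}\nu^{1/8}\xi_\nu$. For a sufficiently large absolute $C$, the quantity (7) is at most $1/\nu$, and

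$$\zeta_\nu\le\nu^{-1/4}\le\min\{1,M/V\},\qquad\gamma^t\le e^{-\nu/V}\le V/\nu\le Me^{-H}\le M\epsilon.$$

Theorem 2 now gives the bound $5MV\epsilon$. ∎

### A.4 Proof of Corollary 1

(a) Let $X_s=\{x:\sigma_s(B(x,\epsilon))>\eta\}$. Entries with $x\in X_s$ are eventually covered. Every other $x$ lies in a net ball of $\sigma_s$-mass at most $\eta$. By (6),

$$\sigma_s(X_s^c)\le\eta(6/\epsilon)^L\le8\kappa^2\epsilon^{L-1}3^{-L}\le\kappa^2\epsilon.$$

Eventually $V\omega_t\le M\epsilon$, and Theorem 2 gives the claim.

(b) The backup is now an ordinary sample mean at each entry. The martingale strong law gives $\beta_t:=\sup_v\|\mathcal R_tv-Q_v\|_\infty\to0$. The recursion in A.2 then yields $\|Q_t-Q^*\|_\infty\le V(\beta_t+\gamma^t)$. Under PDO, each step is retained independently with probability $q^n>0$, so each entry still has infinitely many retained visits. ∎

### A.5 Proof of Theorem 4

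The right side of (4) is continuous in $(v,\pi)$ and lies in $[0,V]$. The policies supported on maximizers form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a solution.

On the events used in A.3, all entries are trusted. Lemma 2 and the Lipschitz hypothesis give $\|\mathcal R_tv-Q_v\|_\infty\le\beta=3M\epsilon+V\zeta_\nu\epsilon$.

Fix the other agents at $\pi_t$, so that the central agent faces a Markov decision process. By (4), its optimality operator and its evaluation operator for $\pi_t$ each move $v$ by at most $\beta$. Both are $\gamma$-contractions. Thus the best-response value and the value $v^{\pi_t}$ are each within $V\beta$ of $v$.

By homogeneity, no agent gains more than $2V\beta$ by deviating. Also $\|Q_t-Q_{v^{\pi_t}}\|_\infty\le\beta+\gamma V\beta=V\beta$. The estimates in A.3 bound $V\beta$ as required. ∎

### A.6 Proof of Theorem 5

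We use two classical inequalities [18] for a real polynomial $P$ of degree at most $\ell$ with $|P|\le1$ on $[-1,1]$. Markov's inequality gives $|P'|\le\ell^2$ on $[-1,1]$. Chebyshev's inequality gives $|P(w)|\le(|w|+\sqrt{w^2-1})^\ell$ for real $|w|\ge1$.

**Lemma 4.** *Let $R\ge4m^2$ and $1\le J\le R/2$ be integers. There are reals $c_j$, indexed by $J\le|j|\le R$, such that $\sum_j|c_j|\le2e^{2mJ/R}$ and $P(0)=\sum_jc_jP(j)$ for every $P$ of degree at most $m$.*

*Proof.* Suppose $|P(j)|\le1$ at these integers. The interval $[J,R]$ has length at least $2m^2$, so Markov's inequality gives $\max|P'|\le\max|P|$ on it. Every point of the interval is within $1/2$ of one of its integers, so $\max|P|\le2$. The same holds on $[-R,-J]$.

Write the even part of $P$ as $P_0(u^2)$. Then $\deg P_0\le m/2$ and $|P_0|\le2$ on $[J^2,R^2]$. Chebyshev's inequality gives

$$|P(0)|=|P_0(0)|\le2\Big(\frac{R+J}{R-J}\Big)^{m/2}\le2e^{2mJ/R}.$$

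This bounds the norm of the functional $(P(j))_j\mapsto P(0)$ on a subspace of $\ell^\infty$. A norm-preserving extension supplies the $c_j$. ∎

For part (a), take $m=k$. For part (b), take $m=\min\{k,\lceil6\sqrt{k\log t}\rceil\}$. In both cases $\sqrt{kH}\le m\le k$. In this proof, put $\epsilon=H/(240m)$. Then $\epsilon\le1/240$. Also $\epsilon n\ge L$, because $k\ge4$ gives $n\ge240k$.

Apply Lemma 4 with $R=\lfloor n/4\rfloor$ and $J=\lceil2\epsilon n\rceil$. Since $J/R\le15\epsilon$, we get $\Lambda:=\sum_j|c_j|\le2e^{H/8}$.

**Step 1: a function with vanishing moments.** For $|j|\le R$, define

$$x^j=\tfrac1n\big(\lceil n/2\rceil+j,\ \lfloor n/2\rfloor-j,\ 0,\dots,0\big),\qquad\phi_j(y)=\min\{\epsilon/2,\ (\epsilon-d(y,x^j))_+\}.$$

Let $G=\sum_{J\le|j|\le R}c_j\phi_j$ and $g=\phi_0-G$. The sets $\{\phi_0\ne0\}$ and $\{G\ne0\}$ are disjoint, since $J/n\ge2\epsilon$.

The first two coordinates of every $x^j$ exceed $\epsilon$. Translation by $x^j-x^0=j(e_1-e_2)/n$ is therefore a bijection between the supports of $\phi_0$ and $\phi_j$ in $\Delta_n$. For any polynomial $P$ of degree at most $m$, Lemma 4 gives

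$$\sum_yg(y)P(y)=\sum_y\phi_0(y)\Big[P(y)-\sum_jc_jP\big(y+j(e_1-e_2)/n\big)\Big]=0.$$

Moreover, $\max|g|\le(1+\Lambda)\epsilon/2\le e^{H/8}$.

**Step 2: the reward perturbation.** Define

$$\psi_j(y)=e^{-|y_1-x_1^j|/\epsilon},\qquad\Psi=1+3\sum_j|c_j|\psi_j,\qquad f=\phi_0-G/\Psi.$$

Wherever $\phi_j>0$, we have $3\psi_j\ge1$. Thus $|G|\le\epsilon\Psi/2$, and so $|f|\le\epsilon/2$.

Along a segment parametrized by $d$-length, $|G'|\le\Psi$ and $|\Psi'|\le\Psi/\epsilon$ almost everywhere. Hence $|(G/\Psi)'|\le3/2$, and $f$ is $3$-Lipschitz.

**Step 3: the population.** Let $w=\Psi$ where $G\ne0$, and $w=1$ elsewhere. Then $w\ge1$ and $fw=g$. We show that $\kappa wU_n$ has total mass at most one.

The set $\{G\ne0\}$ lies in $Z=\{y:\sum_{i\ge3}y_i<\epsilon\}$. Since $\epsilon n\ge L$, a point of $Z\cap\Delta_n$ has at most $(2\epsilon n)^{L-2}/(L-2)!$ choices for its last $L-2$ coordinates. For each choice, the sum of $\psi_j$ over $y_1$ is at most $1+2\epsilon n\le3\epsilon n$. Using $|\Delta_n|\ge n^{L-1}/(L-1)!$, we obtain

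$$\sum_{y\in Z}\psi_j(y)U_n(y)\le3(L-1)2^{L-2}\epsilon^{L-1}\le(4\epsilon)^{L-1}.$$

Write $H=L(u+b)$ with $u=\log(6k/L)$ and $b=L^{-1}\log(1/\kappa)$. Since $u+b\le e^{(u+b)/2}$,

$$4\epsilon\le\frac1{60}\sqrt{H/k}=\frac1{60}\sqrt{6(u+b)e^{-u}}\le\frac1{24}e^{(b-u)/4}.$$

As $4\epsilon\le1$ and $L-1\ge L/2\ge1$, it follows that

$$\kappa(4\epsilon)^{L-1}\le\tfrac1{24}e^{-Lb+L(b-u)/8}\le\tfrac1{24}e^{-H/8}.$$

The total mass is therefore at most $\kappa+3\Lambda\kappa(4\epsilon)^{L-1}\le3/4$.

Let $\rho$ be $\kappa wU_n$ with the missing mass placed at the vertex $e_1$, where $f=0$. Then $\rho\ge\kappa U_n$ and $\rho f=\kappa gU_n$. Let the mean actions be i.i.d. with law $\rho$, with actions assigned to agents in random order. Assumption 4 holds by Lemma 3.

**Step 4: two games.** Rewards are Bernoulli. Their mean is $1/2$ in game 0 and $1/2+Mf(\bar a)/3$ in game 1. Both games satisfy Assumption 2.

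Take a joint action at which the central agent's mean action is $x^0$. Every agent's mean action is then within $1/n\le\epsilon/2$ of $x^0$, where $f$ takes its maximum $\epsilon/2$. This joint action is a global optimum in both games, so Assumption 3 holds. The two values of $Q^*(a,x^0)$ differ by $MV\epsilon/6$.

In each game, the pairs $(o_\tau,r_\tau)$ are i.i.d. and unaffected by the agent's actions. Since $\rho f=\kappa gU_n$, the total variation distance between their one-step laws is

$$\frac{M\kappa}3\,\mathbb E\big|\mathbb E[g(Y)\mid O]\big|,\qquad Y\sim U_n.$$

By Theorem 1(b), this is zero if $m=k$. Otherwise it is at most $e^{H/8-m^2/(12k)}\le t^{-2}$, so the laws of the first $t$ observations differ by at most $1/t$.

No estimate is at distance less than $MV\epsilon/12=MVH/(2880m)$ from both values. In part (a), the entire observation sequences have the same law. In one of the games, the limit superior of the error is therefore at least this amount with probability at least $1/2$.

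In part (b), one of the games has at least this error with probability at least $(1-1/t)/2\ge1/3$. Finally, $m\le7\min\{k,\sqrt{k\log t}\}$. ∎

### A.7 Proof of Theorem 6

Generate $Y\sim U_n$ by drawing $\theta$ uniformly from $[0,1]$ and then $n$ independent Bernoulli$(\theta)$ actions. Given $kO_1=i$, the variable $\theta$ has density $(k+1)\binom ki\theta^i(1-\theta)^{k-i}$. Also

$$\mathbb E[Y_1\mid O,\theta]=\tfrac knO_1+\tfrac{n-k}n\theta.$$

If $O_1\in[1/4,3/4]$, Stirling's bounds show that this density is at most $(k+1)/\sqrt{2\pi kO_1(1-O_1)}\le2\sqrt k$. A variable with such a density has mean distance at least $1/(8\sqrt k)$ from any point. Jensen's inequality and $n\ge2k$ give

$$\mathbb E\big[|Y_1-\tfrac12|\;\big|\;O\big]\ge\frac1{16\sqrt k}.$$

For other values of $O_1$, the same bound holds because

$$\big|\mathbb E[Y_1\mid O]-\tfrac12\big|\ge\tfrac k{k+2}\big|O_1-\tfrac12\big|\ge\tfrac1{12}.$$

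Write $r_t=\mu_t+w_t$, where $\mu_t\ge M/(16\sqrt k)$ is the conditional mean given the information that determines $\alpha_t$. By linearity, the iterate is the sum of two sequences.

The first is driven by $\mu_t$. It is a convex combination of these means and the initial value, whose weight tends to zero because $\sum\alpha_t=\infty$.

The second obeys $X_{t+1}=(1-\alpha_t)X_t+\alpha_tw_t$ with bounded martingale differences $w_t$. Under the stated conditions on $\alpha_t$, such a sequence tends to zero almost surely [19, Lemma 1]. ∎
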